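\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nO}[1]{\|#1\|_2}

\begin{document}

\title[Optimal First-Order Stability of Tensor Networks]{On Optimal First-Order Stability of Locally 3-Connected Tensor Networks}
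\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relative errors $\eps_v$ in the sites of a tensor network change the tensor it represents by a relative amount of at most $\sum_v\kappa_v\eps_v$, to first order. The amplification factors $\kappa_v$ in this bound of Zhang and Solomonik can be arbitrarily large in every gauge. We show that they can be removed by enlarging the bonds. On a locally 3-connected graph of bounded degree with at least 13 sites, every network with nonzero contraction can be replaced by one on the same graph that represents exactly the same tensor and has first-order error at most $(1+\gamma)\sum_v\eps_v$. No representation does better than $\sum_v\eps_v$. The new bond dimension is polynomial in the original bond and physical dimensions, $1/\gamma$, and $\log\max_v\kappa_v$. We bound the higher-order terms explicitly; they still depend on the original conditioning. The result covers periodic PEPS of size at least $5\times5$, and open PEPS up to a loss at the four corners. For matrix product states amplification cannot be removed, and we determine its best possible worst-case dependence on the bond dimension up to a factor of $\sqrt2$.
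\end{abstract}

\maketitle

\section{Introduction}\label{s.intro}

Matrix product states (MPS), projected entangled pair states (PEPS), and other tensor networks store a large tensor as a contraction of small ones. Rounding and truncation act on the small tensors, so the accuracy of a computation depends on how much the contraction magnifies their errors. Zhang and Solomonik bounded this effect for arbitrary networks \cite[Theorem 3.5]{ZS}. If the tensor $T_v$ at site $v$ has relative error at most $\eps_v$, and $\eps=\sum_v\eps_v$, then the relative error in the represented tensor $\psi$ is at most
\begin{equation}\label{eq.zs}
\sum_v\kappa_v\eps_v+O(\eps^2),\qquad \kappa_v=\frac{\nO{M_v}\nF{T_v}}{\nF{\psi}}\ge1,
\end{equation}
where $M_v$ is the environment matrix of $v$. Each term of the sum is attained by a perturbation of one site. For a fixed network with $n$ sites, the first-order bound can therefore be improved by a factor of at most $n$. A larger improvement needs a different representation of $\psi$.

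The usual way to change the representation is to change the gauge. A canonical form gives $\kappa_v=1$ at its center. When all sites of a canonical MPS of bond dimension $D$ have relative error $\eps_0$, the first-order error is at most $(1+(n-1)\sqrt D)\eps_0$, and this is tight \cite[Corollary 6.3]{ZS}. Closely related condition numbers for MPS were introduced earlier by Bachmayr and Kazeev \cite{BK}. Loops are generally regarded as a further source of instability, since the set of tensors of a given bond dimension need not be closed \cite{LQY}. Several gauges have been proposed for networks with loops \cite{Ev,Acu,TF,JCD}, and Phan et al.\ \cite{Phan} numerically reduce an average-case sensitivity of tensor rings. These methods keep the bond dimension fixed. We know of no earlier result that bounds the amplification at all sites of a general PEPS independently of the state, short of passing to a tree with exponentially large bonds.

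We show that on graphs with enough short loops, all factors $\kappa_v$ in \eqref{eq.zs} can be reduced to $1+\gamma$ simultaneously. In Section~\ref{s.wrst}, we construct a network that represents $\psi$ exactly and has worst-case relative error between $\eps$ and
\[
(1+\gamma)\,\eps+O(\eps^2).
\]
Its bond dimension is $(D+d/\gamma+\log_2\max_v\kappa_v)^{O(1)}$, where $D$ and $d$ bound the original bond and physical dimensions. Thus an amplification exponential in $n$ is removed at a cost polynomial in $n$. The graph must be connected, of bounded degree, and have at least 13 sites. If nearby sites are joined by three short disjoint paths, the new network lives on the same graph. Otherwise it may use additional bonds of bounded range. We make the remainder explicit. We also show that, with more sites and more paths or longer bonds, the original conditioning can be confined to terms of any prescribed order, apart from logarithmic factors.

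In Section~\ref{s.att}, we deduce the best first-order accuracy attainable on a 3-connected graph with at least 13 sites. We also show that the result fails if the bonds may not grow, or if the new network has a bridge. Section~\ref{s.appl} treats MPS and PEPS. For MPS, a new choice of gauge lowers the factor $1+(n-1)\sqrt D$ to $nD^{(n-1)/2n}$, and there are states for which no MPS of any bond dimension improves on this by more than $\sqrt2$. For periodic PEPS of size at least $5\times5$, the corresponding factor is $(1+\gamma)n$. In this sense, loops permit better stability than a chain does.

Our construction borrows several tools. We use replicated secret sharing \cite{ISN} as in Maurer's approach \cite{Mau} to secure multiparty computation \cite{BGW}, transmission along disjoint paths \cite{DDWY}, the quantum polynomial code \cite{AB,CGL}, and the higher-order form of Schulz's iteration \cite{Sch}. Fault-tolerant circuits have been embedded in tensor networks before, to tolerate the noise that comes with injectivity \cite{ABN,HWM}. Here the input is an arbitrary network, whose tensor must be reproduced exactly. The main difficulty is to protect $b$ binary digits of each entry with a bond dimension polynomial in $b$, which leaves only $O(\log b)$ bits per bond. Lemma~\ref{l.prog} overcomes it.

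\section{Tensor Networks}\label{s.prelim}

Graphs are simple and connected, and tensors are complex. A tensor network $\T=(G,(T_v)_{v\in V})$ has $n=|V|$ sites. The tensor $T_v$ has one leg (bond) for each edge at $v$, and one physical leg, possibly of dimension one. Contracting all bonds gives a tensor $\psi$, which we always assume to be nonzero. Bond dimensions are at most $D$ and physical dimensions at most $d$. We often use that the Frobenius norm of a contraction is at most the product of the Frobenius norms of the contracted tensors.

\begin{definition}[Amplification factors]
For $W\subseteq V$, let $N_W$ be the contraction of the sites outside $W$. We view it as a matrix whose rows are indexed by their physical legs and whose columns are indexed by the bonds leaving $W$. In particular $N_\emptyset=\psi$ and $N_V=1$. Set
\[
\kappa_W(\T)=\frac{\nO{N_W}\prod_{w\in W}\nF{T_w}}{\nF\psi},\qquad
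\kappa^{(j)}(\T)=\max_{|W|\le j}\kappa_W(\T),\qquad \mu(\T)=\kappa_V(\T).
\]
\end{definition}

The environment matrix of \cite{ZS} is $M_W=N_W\otimes I$, so $\kappa_{\{v\}}$ is the factor $\kappa_v$ in \eqref{eq.zs}. Multiplying a site by a nonzero scalar changes none of these factors.

\begin{definition}[Worst-case error]
Fix tolerances $\eps_v\ge0$ and write $\eps=\sum_v\eps_v$. The worst-case error $\sE(\T)$ is the supremum of $\nF{\hat\psi-\psi}/\nF\psi$, where $\hat\psi$ is the contraction of tensors $T_v+\delta_v$ with $\nF{\delta_v}\le\eps_v\nF{T_v}$.
\end{definition}

\begin{definition}[Local connectivity]
A graph is $(r,\ell)$-connected if any two distinct sites at distance at most two are joined by $r$ internally disjoint paths of length at most $\ell$. By locally 3-connected we mean $(3,\ell)$-connected with $\ell$ regarded as a constant.
\end{definition}

\section{Worst-Case Perturbation Bounds for Encoded Tensor Networks}\label{s.wrst}

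We begin with a version of \eqref{eq.zs} that includes all orders. The lower bounds in it already appear in \cite{ZS}.

\begin{lemma}[Error of a fixed network]\label{l.fixed}
If $W\subseteq W'$, then $1\le\kappa_W\le\kappa_{W'}\le\mu$. Moreover,
\[
\max\Big(\eps,\ \max_v\kappa_v\eps_v\Big)\le\sE(\T)\le\sum_{W\ne\emptyset}\kappa_W\prod_{w\in W}\eps_w .
\]
\end{lemma}

\begin{proof}
The vector $N_Wx$ is obtained by contracting $x$ with the sites of $W'\setminus W$ and then applying $N_{W'}$. This gives monotonicity, and $\kappa_\emptyset=1$. By multilinearity, $\hat\psi-\psi$ is the sum over nonempty $W$ of the contraction with $\delta_w$ in place of $T_w$ for $w\in W$. That term has norm at most $\nO{N_W}\prod_{w\in W}\nF{\delta_w}$. For the lower bounds, take $\delta_v=\eps_vT_v$ for all $v$, or perturb one site along a leading right singular vector of $M_v$.
\end{proof}

We now state the main result and the error bound that follows from it. The case described in the introduction is $k=1$.

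\begin{theorem}[Removal of amplification]\label{t.main}
For positive integers $\Delta,k,\ell$ there is an integer $c$ with the following property. Let $\T$ be a network on a graph $G$ with maximum degree at most $\Delta$ and $n\ge7k+6$ sites. Let $0<\gamma\le1$ and
\[
K=\big(D+d/\gamma+\log_2\kappa^{(k)}(\T)\big)^c .
\]
Then there is a network $\cS$ on the same sites, representing the same tensor, with bond dimensions at most $K$, such that
\begin{enumerate}
\item[(a)] $\kappa_v(\cS)\le1+\gamma$ for every site $v$;
\item[(b)] $\kappa_W(\cS)\le K$ whenever $|W|\le k$;
\item[(c)] $\kappa_W(\cS)\le K^{|W|}\,\kappa^{(c|W|)}(\T)$ for every $W$.
\end{enumerate}
The bonds of $\cS$ join sites at distance at most $14k+11$ in $G$. If $G$ is $(2k+1,\ell)$-connected, then $\cS$ can be taken on $G$ itself.
\end{theorem}

\begin{corollary}[Worst-case error of the encoded network]\label{c.main}
For the network $\cS$ of Theorem~\ref{t.main} and all tolerances with $K\eps\le1$,
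\begin{equation}\label{eq.main}
\eps\le\sE(\cS)\le(1+\gamma)\eps+K\eps^2+\mu(\T)\,(K\eps)^{k+1}.
\end{equation}
If $\theta=\max_{W\ne\emptyset}\kappa_W(\T)^{1/|W|}$ and $K\theta^c\eps\le1$, the last term may be replaced by $(K\theta^c\eps)^{k+1}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{c.main}]
Apply Lemma~\ref{l.fixed} to $\cS$. Use (a) for $|W|=1$, (b) for $2\le|W|\le k$, and (c) for $|W|>k$, where $\kappa^{(cj)}(\T)\le\min(\mu(\T),\theta^{cj})$. The bounds follow from $\sum_{|W|=j}\prod_{w\in W}\eps_w\le\eps^j/j!$ and $\sum_{j\ge2}1/j!<1$.
\end{proof}

The proof of the theorem has four steps. We first split each site into a factor with finitely many binary digits and a factor whose errors are hardly amplified. Next we store the digits in a self-correcting form, from which they are recovered by a sum over the solutions of a few quadratic equations. We then distribute this sum so that no $k$ sites can tamper with it. Finally, we route the resulting bonds through $G$.

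Throughout the proof, $m=7k+6$, and constants in $O(\cdot)$ depend only on $\Delta,k,\ell$. We normalize $\nF{T_v}=1$. It suffices to represent a nonzero multiple of $\psi$. Choose a prime $q$ between $q_0$ and $2q_0$, where
\[
q_0=\big\lceil c_0\big(D^\Delta+d/\gamma+\log_2\kappa^{(k)}(\T)\big)\big\rceil
\]
and $c_0=c_0(\Delta,k,\ell)$ is sufficiently large. Then $q$ is larger than any constant we need, and
\begin{equation}\label{eq.q}
D^\Delta+d\le q,\qquad 2^{-q/3}\kappa^{(k)}(\T)\le q^{-2}.
\end{equation}
Each bound $q^{O(1)}$ below is at most $K$ once $c$ is large enough. We identify the field $\F=\F_q$ with $\{0,\dots,q-1\}$. A tensor is \emph{dyadic} if the real and imaginary parts of its entries lie in $2^{-q}\mathbb Z\cap(-1,1)$.

\subsection{Splitting the site tensors}

View $T_v$ as a matrix with rows indexed by its bonds and columns by its physical leg. In a factorization $T_v=Q_vP_v$, we call the inner index the \emph{port} of $v$. Let $Q_W$ be the contraction of the $Q_v$ with $v\in W$, viewed as a matrix from their ports to the bonds leaving $W$. Errors in the factors $P_v$ alone are governed by
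\[
\tilde\kappa_W=\nO{N_WQ_W}\prod_{v\in W}\nF{P_v}\Big/\nF\psi .
\]

\begin{lemma}[Dyadic splitting]\label{l.split}
There are factorizations $T_v=Q_vP_v$ with $Q_v$ dyadic, port dimension at most $q$, and $\nF{P_v}\le q$, such that $\tilde\kappa_v\le1+2d/q$ for all $v$ and $\tilde\kappa_W\le(2q)^k$ for $|W|\le k$.
\end{lemma}

\begin{proof}
The matrix $N_vT_v$ is a matricization of $\psi$, so $\rho_v=(N_vT_v)^\dagger N_vT_v/\nF\psi^2$ is positive semidefinite with trace one. The matrix $B_v=2(I+q\rho_v)^{1/2}$ satisfies
\begin{equation}\label{eq.B}
\nO{B_v^{-1}}\le\tfrac12,\qquad \nF{B_v}^2\le4(q+d),\qquad \nO{N_vT_vB_v^{-1}}\le\frac{\nF\psi}{2\sqrt q}.
\end{equation}
Obtain $R_v$ by rounding the real and imaginary parts of $T_vB_v^{-1}$ toward zero to multiples of $2^{-q}$. Then $\nF{T_vB_v^{-1}-R_v}\le q2^{-q}$ by \eqref{eq.q}. With $\eta=2^{-(q-1)/2}$, put
\[
Q_v=\begin{bmatrix}R_v&\eta I\end{bmatrix},\qquad
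P_v=\begin{bmatrix}B_v\\ \eta^{-1}(T_v-R_vB_v)\end{bmatrix}.
\]
Then $Q_vP_v=T_v$, the matrix $Q_v$ is dyadic, and the port has dimension at most $D^\Delta+d$. The lower block of $P_v$ has Frobenius norm at most $\eta^{-1}q2^{-q}\cdot2\sqrt{q+1}\le2$. Hence $\nF{P_v}^2\le4(q+d+1)\le q^2$. Also,
\[
Q_v=\begin{bmatrix}T_vB_v^{-1}&0\end{bmatrix}+E_v,\qquad \nF{E_v}\le q2^{-q}+\eta\sqrt q\le2^{-q/3}.
\]
For $|W|\le k$, expand $N_WQ_W$ accordingly into $2^{|W|}$ terms. A term containing some $E_v$ has norm at most $2^{-q/3}\nO{N_W}\le q^{-2}\nF\psi$, by \eqref{eq.q}. The remaining term is a matricization of $\psi$ multiplied by $\bigotimes_{v\in W}B_v^{-1}$ and padded with zeros, so its norm is at most $\nF\psi$. This gives $\tilde\kappa_W\le(2q)^k$. For a single site, the last bound in \eqref{eq.B} gives
$\tilde\kappa_v\le\sqrt{1+(d+1)/q}+1/q\le1+2d/q$.
\end{proof}

\subsection{Self-correcting storage of the digits}

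We pad $Q_v$ and $P_v$ with zeros so that every bond and port is indexed by $\F$. The next lemma recovers $Q_v$ from $m$ copies of a vector, in such a way that replacing any $k$ copies only rescales the result.

\begin{lemma}[Self-correcting storage]\label{l.prog}
Let $Q:\F^p\to\mathbb C$ be dyadic, with $1\le p\le\Delta+1$. There exist a number $\alpha\ge1$, a vector $y:\F^{p+2}\to\mathbb C$ with $y(0)=1$ and $\nO y^2\le1+1/q$, and a system of $O(1)$ polynomial equations of degree one or two over $\F$, with the following property. The unknowns are $a\in\F^p$, $z_1,\dots,z_m\in\F^{p+2}$, and $O(1)$ auxiliary variables. If $\nu(a,z)$ is the number of solutions with given $a$ and $z$, then
\begin{equation}\label{eq.prog}
\sum_{z}\nu(a,z)\prod_{j=1}^my_j(z_j)=\alpha\,Q(a)\prod_{j=1}^my_j(0)
\end{equation}
for all vectors $y_1,\dots,y_m$ of which at most $k$ differ from $y$.
\end{lemma}

\begin{proof}
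We first construct a polynomial map that equals a multiple of $Q$ at some point, and whose derivatives of orders $1,\dots,k$ vanish there. Write
\[
Q(a)=\sum_{i=0}^{q-1}2^{-i-1}\big(X^*_{a,i}+\tilde X^*_{a,i}\big),\qquad X^*_{a,i}\in\{0,\pm1\},\quad \tilde X^*_{a,i}\in\{0,\pm\mathrm i\}.
\]
Let $g$ be the unique polynomial of degree at most $5k+4$ such that $(t-\zeta)^{k+1}$ divides $g(t)-\zeta$ for each $\zeta\in\{0,\pm1,\pm\mathrm i\}$. Its coefficients lie in $\mathbb Q(\mathrm i)$, and by uniqueness they are real. So $bg$ has integer coefficients for some positive integer $b=b(k)$. This polynomial corrects the digits.

To correct the powers of two, let $Z$ be the cyclic shift matrix with $Z_{i,i+1}=1$ for $i\in\F$. The matrix $Y^*=(2I-Z)^{-1}$ has entries of modulus at most one, and $Y^*_{0,i}=2^{-i-1}/(1-2^{-q})$. For any $q\times q$ matrix $Y$,
\[
H(Y):=Y\sum_{j=0}^k\big(I-(2I-Z)Y\big)^j=Y^*-Y^*\big(I-(2I-Z)Y\big)^{k+1}.
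\]
Thus $H(Y)-Y^*$ vanishes to order $k+1$ at $Y^*$. Expand $H$ into words in $Y$ and $Z$, expand $bg$ into monomials, and separate the signs:
\[
b\sum_{i\in\F}H(Y)_{0,i}\big(g(X_{a,i})+g(\tilde X_{a,i})\big)=\Phi_a^+-\Phi_a^- .
\]
Here each of $\Phi_a^\pm$ is a sum, with repetitions, of $O(1)$ expressions $\sum_i\omega_{0,i}X_{a,i}^e$ or $\sum_i\omega_{0,i}\tilde X_{a,i}^e$, where $\omega$ is a word. We remove the minus sign with one more variable $t$, by setting
\[
\Phi_a(x)=\Phi_a^++\big((1+t)^{k+1}-1\big)\Phi_a^-,\qquad x=(t,Y,X,\tilde X).
\]
This polynomial has degree at most $(k+1)+(k+1)+(5k+4)=m$. With $x^*=(-1,Y^*,X^*,\tilde X^*)$ and $\alpha_0=b/(1-2^{-q})$, the difference $\Phi_a(x)-\alpha_0Q(a)$ vanishes to order $k+1$ at $x^*$.

Regard $x$ as a vector indexed by $\F^{p+2}$. Its four blocks occupy positions with first coordinate $1,2,3,4$, followed by their own indices and then zeros. Unused positions, including $0$, hold zeros in $x^*$. A factor $Z$ in a word only shifts an index by one. Consequently $\Phi_a(x)$ is a sum of $O(1)$ terms
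\begin{equation}\label{eq.term}
\sum_{i\in\F^e}\ \prod_{j=1}^r x\big(\pi_j(a,i)\big),\qquad r\le m,\quad e=O(1),
\end{equation}
with affine maps $\pi_j$ that never take the value $0$.

Let $L=q^{p+2}$ and $y=e_0+x^*/L$, where $e_0$ is the basis vector at position $0$. The entries of $x^*$ have modulus at most one, so $\nO y^2\le1+1/L$. In each term \eqref{eq.term}, append $m-r$ factors $x(0)$, and add $r(p+2)$ unused summation indices, which multiply the term by $L^r$. The result is a homogeneous polynomial $\Psi_a$ of degree $m$ such that
\[
\Psi_a(y+h)=\Phi_a(x^*+Lh)\qquad\text{whenever }h(0)=0.
\]
In each term of $\Psi_a$, assign the $m$ factors to $y_1,\dots,y_m$ in all $m!$ ways, and add the results. This gives a symmetric multilinear form
\[
\Theta_a(y_1,\dots,y_m)=\sum_\tau\sum_{i\in\F^{e_\tau}}\prod_{j=1}^my_j\big(\pi_{\tau j}(a,i)\big)
\]
with $O(1)$ values of $\tau$, affine maps $\pi_{\tau j}$, and $\Theta_a(u,\dots,u)=m!\,\Psi_a(u)$. On the subspace $h(0)=0$, the polynomial $h\mapsto\Psi_a(y+h)$ has no terms of degrees $1,\dots,k$. By polarization, $\Theta_a(h_1,\dots,h_j,y,\dots,y)=0$ for $1\le j\le k$ and all $h_1,\dots,h_j$ in this subspace. Now write $y_j=y_j(0)y+h_j$. At most $k$ of the $h_j$ are nonzero, so $\Theta_a(y_1,\dots,y_m)$ equals the right side of \eqref{eq.prog} with $\alpha=m!\,\alpha_0$.

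Finally, introduce auxiliary variables $\chi_\tau\in\F$ and $i_\tau\in\F^{e_\tau}$, and impose, coordinate by coordinate,
\[
\sum_\tau\chi_\tau=1,\qquad \chi_\tau\chi_{\tau'}=0\ \ (\tau\ne\tau'),\qquad (1-\chi_\tau)i_\tau=0,\qquad \chi_\tau\big(z_j-\pi_{\tau j}(a,i_\tau)\big)=0 .
\]
In a solution, one $\chi_\tau$ equals one and the others vanish. The corresponding $i_\tau$ is free, all other $i_{\tau'}$ vanish, and $z_j=\pi_{\tau j}(a,i_\tau)$. So the left side of \eqref{eq.prog} is $\Theta_a(y_1,\dots,y_m)$.
\end{proof}

\subsection{Sharing the summation indices}

\begin{lemma}[Encoding with short-range bonds]\label{l.share}
There is a network $\cS'$ representing a nonzero multiple of $\psi$, with bonds of dimension $q^{O(1)}$ between sites at distance at most $2m-1$, that satisfies \textup{(a)--(c)} of Theorem~\ref{t.main} for a suitable $c$.
\end{lemma}

\begin{proof}
\emph{Cells and owners.} For each $v$, choose a set $J_v\ni v$ of $m$ sites within distance $m-1$ of $v$. This is possible because $G$ is connected and $n\ge m$. Each site lies in $O(1)$ of these sets. Apply Lemma~\ref{l.prog} to $Q_v$, obtaining $\alpha_v$, $y_v$, and a system of equations that we call \emph{cell} $v$. Its unknown $a$ consists of one variable for each bond at $v$ and a port variable. Identify the two variables that correspond to each bond. This joins all cells into one system.

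We say that $v$ \emph{owns} its port variable, and that the $j$th member of $J_v$ owns the tuple $z_{v,j}$ of cell $v$. Other variables have no owner. Let $\xi_W$ list the variables owned by sites of $W$. For a site $w$ with port variable $p_w$ and physical index $s_w$, set
\[
\tilde P_w(\xi_w,s_w)=P_w(p_w,s_w)\prod_{z_{v,j}\text{ owned by }w}y_v(z_{v,j}).
\]
Then $\nF{\tilde P_w}\le(1+O(1/q))\nF{P_w}$. For $|W|\le k$, define the matrix
\[
\tilde N_W(s,\xi)=\sum_{\text{solutions with }\xi_W=\xi}\ \prod_{w\notin W}\tilde P_w(\xi_w,s_w).
\]
The sites of $W$ own at most $k$ tuples $z_{v,j}$ in each cell. Apply \eqref{eq.prog} to each cell, with basis vectors in these positions. With $\alpha=\prod_v\alpha_v$, we find that
\begin{equation}\label{eq.Ntilde}
\tilde N_W=\alpha N_WQ_W\quad\text{up to additional zero columns.}
\end{equation}
In particular $\tilde N_\emptyset=\alpha\psi$.

\emph{Shares and masks.} For a variable $x$, let $J_x$ be the union of $J_v$ over the one or two cells containing $x$. Introduce a \emph{share} $x_A\in\F$ for each $k$-element subset $A\subset J_x$, and interpret $x$ as $\sum_Ax_A$. The share $x_A$ is \emph{held} by the sites of $J_x\setminus A$ and by the owner of $x$, if there is one.

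For an equation $\phi=0$ of cell $v$, substitute these sums and expand, without collecting terms, as $\phi=f_1+\dots+f_r$. Each $f_h$ is a constant times a product of at most two shares. Introduce a matrix of \emph{masks} $u_{h,A}\in\F$, with rows $h\le r$ and columns indexed by the $k$-element subsets of $J_v$. Impose the \emph{checks}
\[
\sum_Au_{h,A}=f_h\quad\text{for each row }h,\qquad \sum_hu_{h,A}=0\quad\text{for each column }A.
\]
Row $h$ is checked by the sites of $J_v$ outside the sets that index the shares in $f_h$. Column $A$ is checked by the sites of $J_v\setminus A$. A mask is held by the sites that check its row or its column.

We call shares and masks \emph{symbols}. A site holds $O(1)$ symbols, including all that occur in its checks. Every check is performed by at least $m-2k>k$ sites, and every symbol has more than $k$ holders. A \emph{lift} is an assignment of all symbols that passes all checks. The checks for $\phi$ can be passed exactly when $\phi=0$. Hence each lift determines a solution of the joined system, and every solution has the same number $\Lambda$ of lifts. This number is a product of one power of $q$ for each variable and each equation.

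\emph{What a small set of sites sees.} Let $|W|\le k$. Let $\cV_W(\xi)$ be the set of assignments of the symbols held in $W$ that pass the checks performed in $W$ and give $\xi_W=\xi$. We claim that $a_W=|\cV_W(\xi)|$ does not depend on $\xi$. We also claim that, for each solution with $\xi_W=\xi$, every element of $\cV_W(\xi)$ extends to exactly $\Lambda/a_W$ lifts of that solution.

For each variable $x$, choose a share $x_A$ with $A\supseteq W\cap J_x$ and call it \emph{dependent}. For each equation of a cell $v$, choose a column $A\supseteq W\cap J_v$ and a row $h$ such that $f_h$ contains a dependent share. Such a row exists because the equation is not constant. No site of $W$ checks this row or this column. Call the masks in either of them dependent, and call all remaining symbols \emph{free}. The lifts of a given solution correspond bijectively to the assignments of the free symbols.

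A dependent share is held in $W$ only if its variable is owned in $W$. It is then determined by $\xi$ and the other shares of that variable, all of which are held in $W$. Each check performed in $W$ contains exactly one dependent mask, and each dependent mask held in $W$ occurs in exactly one such check. Therefore $\cV_W(\xi)$ corresponds bijectively to the assignments of the free symbols held in $W$. This proves both claims.

\emph{The network.} For each symbol, join every pair of its holders by a \emph{wire} of dimension $q$. The wires between two sites form one bond. Holders of a symbol are at distance at most $2m-1$, and each site has $O(1)$ wires. An entry of $S'_w$ is defined to be $\tilde P_w(\xi,s_w)$ if the wires of each symbol at $w$ carry a common value and the resulting assignment lies in $\cV_w(\xi)$. All other entries are zero. Then
\[
\nF{S'_w}=\sqrt{a_w}\,\nF{\tilde P_w},
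\]
and the contraction of $\cS'$ is a sum over all lifts, equal to $\Lambda\alpha\psi$.

\emph{Proof of \textup{(a)} and \textup{(b)}.} Remove a set $W$ of at most $k$ sites. Every symbol still has holders, which are pairwise joined and so must agree. Every check is still performed. Hence $N_W(\cS')$ is again a sum over lifts, and the wires leaving $W$ display exactly the symbols held in $W$. By the claims, the column for an element of $\cV_W(\xi)$ is $(\Lambda/a_W)\tilde N_W(\cdot,\xi)$, and all other columns vanish. There are $a_W$ such columns for each $\xi$, so $\nO{N_W(\cS')}=\Lambda a_W^{-1/2}\nO{\tilde N_W}$. With \eqref{eq.Ntilde}, this yields
\[
\kappa_W(\cS')\le\big(1+O(1/q)\big)\Big(\frac{\prod_{w\in W}a_w}{a_W}\Big)^{1/2}\tilde\kappa_W .
\]
By Lemma~\ref{l.split}, the right side is at most $q^{O(1)}$. For a single site it is at most $(1+O(1/q))(1+2d/q)\le1+\gamma$, because $q\ge c_0d/\gamma$.

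\emph{Proof of \textup{(c)}.} Let $W$ be arbitrary, and let $U$ be the set of cells that have a symbol held in $W$. Then $W\subseteq U$ and $|U|=O(|W|)$. Fix a column of $N_W(\cS')$. Split the sum defining it into $q^{O(|W|)}$ parts, according to the values on all wires for symbols of cells in $U$.

Within one part, the factors belonging to cells in $U$ are fixed. They are indicators, entries of the vectors $y_v$, which have modulus at most one, and rows of $P_v$ for $v\in U\setminus W$, which have norm at most $q$. All holders of symbols of the other cells are present. So, unless the part vanishes, each bond variable between $U$ and its complement has a definite value. By \eqref{eq.prog}, the sum over the remaining symbols is then the corresponding column of $N_U(\T)$, multiplied by $\prod_{v\notin U}\alpha_v\le\alpha$ and by a number of partial lifts that is at most $\Lambda$.

The matrix $N_W(\cS')$ has $q^{O(|W|)}$ columns, so $\nO{N_W(\cS')}\le q^{O(|W|)}\Lambda\alpha\nO{N_U(\T)}$. Since $\nF{S'_w}\le q^{O(1)}$ and $\nF{T_v}=1$, we obtain $\kappa_W(\cS')\le q^{O(|W|)}\kappa_U(\T)$.
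\end{proof}

\subsection{Returning to the original graph}\label{ss.route}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Since $2m-1=14k+11$, Lemma~\ref{l.share} proves all but the last assertion. Assume that $G$ is $(r,\ell)$-connected with $r=2k+1$.

We first show that the ends $u,u'$ of each wire are joined by $r$ internally disjoint paths of length $O(1)$. We may assume that they are not adjacent. Take a shortest path between them and any set $Z$ of fewer than $r$ other sites. If the path visits $z\in Z$, the two neighbors of $z$ on it are joined by $r$ internally disjoint paths of length at most $\ell$. The interior of one of these avoids $Z$. Use it to bypass $z$, and erase any loops. After fewer than $r$ steps, we have a path of length at most $2m+r\ell$ that avoids $Z$. Menger's theorem, applied in the ball of this radius about $u$, gives the required paths. As the ball has $O(1)$ sites, the paths have length $O(1)$, and each site lies on $O(1)$ paths in total.

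Define $C:\mathbb C^{\F}\to\mathbb C^{\F^r}$ by
\[
Ce_x=q^{-k/2}\sum_{f\in\F[t],\ \deg f\le k,\ f(0)=x}e_{f(1)}\otimes\dots\otimes e_{f(r)} .
\]
This is a real isometry. Apply it at both ends of each wire, and send its $i$th output along the $i$th path, with an identity matrix at each interior site. Thus $S_w$ is $S'_w$ with $C$ applied to each wire, tensored with one $q\times q$ identity for each path through $w$. This defines a network $\cS$ on $G$ with bond dimensions $q^{O(1)}$. It has the same contraction as $\cS'$, because $C^TC=I$.

Suppose that $j\le k$ paths of a wire are cut. The remaining paths, at least $k+1$ in number, force the polynomials at the two ends to coincide. There are $q^{k-j}$ polynomials with prescribed values at $0$ and at $j$ other points. Therefore
\begin{equation}\label{eq.cut}
\text{the two copies of $C$ contract to}\quad I\otimes(I/q)^{\otimes j},
\end{equation}
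where the first factor is the original wire and the others join the cut ends.

Now remove one site $w$. A wire ending at $w$ contributes an isometry to $S_w$ and a coisometry to $N_w$, which changes neither norm. A path through $w$ multiplies $\nF{S_w}$ by $\sqrt q$. It is the only path of its wire that meets $w$, so by \eqref{eq.cut} it multiplies $\nO{N_w}$ by $\nF{I/q}=1/\sqrt q$. Hence $\kappa_w(\cS)=\kappa_w(\cS')$, which proves (a).

If $|W|\le k$, put $W'=W$. Otherwise let $W'$ consist of $W$ and the ends of all wires whose paths meet $W$, so that $|W'|=O(|W|)$. In both cases, every wire with both ends outside $W'$ still acts as the identity after $W$ is removed; in the first case this is \eqref{eq.cut}. So $N_W(\cS)$ is a contraction of $N_{W'}(\cS')$, the tensors $S'_w$ for $w\in W'\setminus W$, and $O(|W|)$ further tensors of norm at most $q^{O(1)}$. It follows that $\kappa_W(\cS)\le q^{O(|W|)}\kappa_{W'}(\cS')$. This gives (b) and (c) after increasing $c$.
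\end{proof}

\begin{remark}[Construction without contraction]
Apart from the choice of $q$, the environments of $\T$ enter the construction only through $B_v$. If we take $B_v=2\sqrt q\,I$ instead, then $\nF{P_v}^2\le4(qd+1)\le q^2$, and the same proof gives the theorem with $(1+\gamma)\sqrt d$ in (a). Any upper bound for $\kappa^{(k)}(\T)$ may be used in $q$ and $K$. Given such a bound, this version of $\cS$ can be written down in $nK^{O(1)}$ operations without contracting $\T$. For example, if the entries of $\T$ are Gaussian integers of modulus at most $2^b$, then $\nF\psi\ge1$, and so $\log_2\kappa^{(k)}(\T)\le\log_2\mu(\T)=O(n(b+\log(2Dd)))$.
\end{remark}

\section{Attainable Accuracy of Tensor Network Representations}\label{s.att}

Zhang and Solomonik estimate the accuracy attainable for a given state by minimizing \eqref{eq.zs} over its representations \cite[Corollary 5.1]{ZS}. When the bond dimensions are unrestricted, we can evaluate both this infimum and that of the true first-order error on 3-connected graphs.

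\begin{corollary}[Best attainable accuracy]\label{c.att}
Let $G$ be 3-connected with $n\ge13$, let $\psi$ be any nonzero tensor with one leg per site, and fix tolerances $\eps_v$. Let $\sE_t$ denote the worst-case error for the tolerances $t\eps_v$. Then, over all networks $\cS$ on $G$ that represent $\psi$,
\[
\inf_{\cS}\ \limsup_{t\to0^+}\frac{\sE_t(\cS)}t=\inf_{\cS}\sum_v\kappa_v(\cS)\eps_v=\sum_v\eps_v .
\]
\end{corollary}

\begin{proof}
The tensor has a representation along a spanning tree of $G$, and $G$ is $(3,n)$-connected. Apply Lemma~\ref{l.fixed} and Theorem~\ref{t.main} with $k=1$, and let $\gamma\to0$.
\end{proof}

The next two propositions show that both the larger bonds and some connectivity are needed.

\begin{proposition}[Instability at fixed bond dimension]\label{p.gauge}
Let $G$ have $n\ge3$ sites, maximum degree at most $\Delta$, and no bridge. Put $\beta=\sqrt2+2^{\Delta/2}$. For $0<t\le1$, there is a network $\T_t$ on $G$ with $D=2$, $d\le2^\Delta$, and $\mu(\T_t)\le\beta^n/t$, such that every network on $G$ with bond dimensions at most $2$ and the same contraction has $\kappa_v\ge\beta^{-n}/t$ at every site.
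\end{proposition}

\begin{proof}
Give $v$ physical dimension $2^{\deg v}$, and let $e_0,e_1$ be the basis vectors whose binary indices are all $0$ and all $1$. Put $T_v=(e_0\pm e_1)e_0^T+tI$, with the minus sign at exactly one site. The contraction $\psi_t$ vanishes at $t=0$, so multilinear expansion gives $\nF{\psi_t}\le t\beta^n$. Its all-zero entry is $(1+t)^n-1\ge t$. Hence $\mu(\T_t)\le\beta^n/t$.

Each $T_v$ is invertible, so the matricization of $\psi_t$ at $v$ has rank $2^{\deg v}$. Any representation with bond dimensions at most $2$ therefore has invertible site matrices too. Two networks on a simple graph with at least three sites, whose site tensors are injective from the bonds to the physical leg and whose contractions agree, differ only by inserting an invertible matrix and its inverse on each edge \cite[Theorem 2]{Mol}.

Cut an edge $e$ at $v$ and set all physical indices to zero. As $G-e$ is connected, $\T_t$ contracts to the matrix $\operatorname{diag}((1+t)^n,-1)$. Any other representation as above gives a similar matrix $\Omega$, whose trace norm is thus at least one. Choose a unitary $X$ with $|\operatorname{tr}(X\Omega)|\ge1$, and apply it to the leg $e$ of the tensor at $v$. This preserves the norm of that tensor and produces a contraction of norm at least one. So $\kappa_v\ge1/\nF{\psi_t}$.
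\end{proof}

\begin{proposition}[Amplification across a bridge]\label{p.bridge}
Let $uv$ be a bridge of a network with $\nF\psi=1$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\psi$ across it. Then $\kappa_u\kappa_v\ge\sigma_1\sum_j\sigma_j$, whatever the bond dimensions.
\end{proposition}

\begin{proof}
Write $\psi=LR^T$, where $L$ and $R$ are the contractions of the sides containing $u$ and $v$. Then $N_u=N'\otimes R$, and $L$ is obtained by applying $N'$ to $T_u$. So $\kappa_u\ge\nF L\nO R$, and likewise $\kappa_v\ge\nO L\nF R$. Finally, $\nO L\nO R\ge\sigma_1$ and $\nF L\nF R\ge\sum_j\sigma_j$.
\end{proof}

If $\sigma_1^2=1/2$ and there are $D-1$ further singular values, all equal, this lower bound is at least $\sqrt D/2$.

\section{Error Bounds for 1D and 2D Networks}\label{s.appl}

In this section all sites have the same tolerance $\eps_v=\eps_0$. As in \eqref{eq.zs}, the constants in $O(\eps_0^2)$ depend on the network.

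\subsection{Optimal stability of MPS}

Every bond of an MPS is a bridge, so some amplification must remain. We determine how much.

\begin{theorem}[All-site perturbation of MPS]\label{t.mps}
Let $n,D\ge2$. Every MPS with bond dimensions at most $D$ has an MPS representation $\cS$ with bond dimensions at most $D$ and
\[
\sE(\cS)\le nD^{\frac{n-1}{2n}}\eps_0+O(\eps_0^2).
\]
There is an MPS with bond and physical dimension $D$ for which every MPS representation $\cS$, of any bond dimension, has $\sE(\cS)\ge2^{-1/2}\,nD^{\frac{n-1}{2n}}\eps_0-O(\eps_0^2)$.
\end{theorem}

\begin{proof}
Normalize $\nF\psi=1$ and take Vidal's form $\psi=\Gamma_1\Sigma_1\Gamma_2\cdots\Sigma_{n-1}\Gamma_n$ \cite{Vid}. Here $\Sigma_j$ is the diagonal matrix of nonzero singular values across bond $j$, the products on its two sides have orthonormal columns and rows respectively, and $\Sigma_0=\Sigma_n=1$. Define
\[
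S_j=\Sigma_{j-1}^{1-(j-1)/n}\,\Gamma_j\,\Sigma_j^{j/n}.
\]
These tensors represent $\psi$. The products to the left and right of $S_j$ are isometries multiplied by nonnegative powers of $\Sigma_{j-1}$ and $\Sigma_j$, so $\nO{N_j}\le1$. The squared moduli of the entries of $\Sigma_{j-1}\Gamma_j\Sigma_j$ form a probability distribution. Its marginals $p_a$ and $p'_b$ on the two bonds are the diagonals of $\Sigma_{j-1}^2$ and $\Sigma_j^2$. Under this distribution $\mathbb E[1/p_a]\le D$ and $\mathbb E[1/p'_b]\le D$. H\"older's inequality gives
\[
\nF{S_j}^2=\mathbb E\big[p_a^{-(j-1)/n}\,(p'_b)^{-(n-j)/n}\big]\le D^{(n-1)/n},
\]
and the upper bound follows from Lemma~\ref{l.fixed}.

For the lower bound, let $\psi=\sum_{s=1}^D\sigma_se_s^{\otimes n}$, with $\sigma_1=2^{-1/2}$ and $\sigma_s=(2D-2)^{-1/2}$ for $s\ge2$. Let $S_j^s$ be the matrix slices of any representation. Then $S_1^s\cdots S_n^s=\sigma_s$, so H\"older's inequality gives
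\[
\prod_j\nF{S_j}^{2/n}\ge\sum_s\prod_j\nF{S_j^s}^{2/n}\ge\sum_s\sigma_s^{2/n}\ge2^{-1/n}D^{1-1/n}.
\]
Put $l_j=S_1^1\cdots S_j^1$ and $r_j=S_{j+1}^1\cdots S_n^1$, so that $l_0=r_n=1$ and $\nO{l_j}\nO{r_j}\ge\sigma_1$. Perturb each $S_j^1$ by the positive multiple of $l_{j-1}^\dagger r_j^\dagger$ with norm $\eps_0\nF{S_j}$. To first order, the entry $\psi_{1\dots1}$ changes by
\[
\eps_0\sum_j\nF{S_j}\nO{l_{j-1}}\nO{r_j}\ge n\eps_0\,\sigma_1^{\frac{n-1}n}\prod_j\nF{S_j}^{1/n}\ge2^{-1/2}\,nD^{\frac{n-1}{2n}}\eps_0,
\]
by the inequality of arithmetic and geometric means.
\end{proof}

The same inequality shows that $nD^{(n-1)/2n}<1+(n-1)\sqrt D$. Thus this gauge has a strictly better worst-case guarantee than the canonical form, although the gain is small when $n$ is much larger than $\log D$.

\subsection{Optimal stability of PEPS}

For a columnwise canonical $L_1\times L_2$ PEPS whose noncentral columns are perturbed as whole tensors, \cite[Corollary 6.7]{ZS} gives an amplification of order $L_2D^{L_1/2}$. The following bound is for perturbations of all individual sites, and its first-order term does not involve $D$.

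\begin{corollary}[All-site perturbation of PEPS]\label{c.peps}
Let $\T$ be an $L_1\times L_2$ PEPS with $L_1,L_2\ge5$ and $n=L_1L_2$, and let $0<\gamma\le1$. There is a PEPS $\cS$ on the same lattice, representing the same tensor, with
\[
\sE(\cS)\le
\begin{cases}
(1+\gamma)\,n\,\eps_0+O(\eps_0^2)&\text{for periodic boundaries},\\
\big((1+\gamma)(n-4)+4\sqrt d\big)\eps_0+O(\eps_0^2)&\text{for open boundaries}.
\end{cases}
\]
Its bond dimensions are at most $(D+d/\gamma+\log_2\kappa^{(j)}(\T))^c$ for an absolute constant $c$, where $j=1$ in the periodic case and $j=2$ in the open case.
\end{corollary}

\begin{proof}
The $5\times5$ grid is a subdivision of a 3-connected graph, and its corners are the subdividing vertices. Any two of its other sites are therefore joined by three internally disjoint paths. On the periodic lattice, two sites at distance at most two are noncorner sites of some $5\times5$ subgrid. So this lattice is $(3,24)$-connected, and Theorem~\ref{t.main} applies with $k=1$.

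On the open lattice, contract each corner tensor into one of its neighbors. This gives a network on the graph $G'$ in which each corner is replaced by an edge between its two neighbors. It has physical dimensions at most $d^2$, and its one-site factors are at most $\kappa^{(2)}(\T)$. Two noncorner sites at distance at most two in $G'$ differ by at most two in each coordinate, so they are again noncorner sites of a $5\times5$ subgrid. Hence $G'$ is $(3,24)$-connected. Apply Theorem~\ref{t.main} on $G'$.

Now restore each corner as a product of two identity matrices. One passes on the bond of the corresponding edge of $G'$, and the other receives the corner's physical leg from its neighbor. The factors $\kappa_v$ of the other sites do not change. Suppose that the edge carries $h$ of the paths chosen in Section~\ref{ss.route}. They belong to distinct wires. By \eqref{eq.cut}, the environment of the corner is a matricization of $\psi$ tensored with the vector $(I/q)^{\otimes h}$, so its norm is at most $q^{-h/2}\nF\psi$. The corner tensor has norm at most $\sqrt{dq^h}$. Thus $\kappa_v\le\sqrt d$ at each corner, and Lemma~\ref{l.fixed} completes the proof.
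\end{proof}

\begin{example}[A gain at finite tolerance]
Take the network of Proposition~\ref{p.gauge} on the periodic lattice, with $t=\beta^{-4n}$, and let $\eps_0=\beta^{-3n}$. By Lemma~\ref{l.fixed}, every representation of bond dimension $2$ has worst-case error at least $1$. Since $\mu\le\beta^{5n}$, Theorem~\ref{t.main} with $k=1$ and $\gamma=1$ gives a PEPS of bond dimension $n^{O(1)}$ for the same tensor. For large $n$, its worst-case error is at most $n^{O(1)}\beta^{-n}$, by \eqref{eq.main}.
\end{example}

\section{Conclusion}

On locally 3-connected graphs of bounded degree with at least 13 sites, first-order error amplification is a property of the representation and is never forced by the tensor. It can be reduced to $1+\gamma$ at all sites at once, with a bond dimension that depends only polylogarithmically on the original amplification. On a chain, by contrast, some states have amplification of order $D^{(n-1)/2n}$ per site in every representation.

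The construction is a theoretical one, since the exponent $c$ is large and we have not tried to reduce it. The original conditioning also survives in the term of order $k+1$ in \eqref{eq.main}, which on the square lattice without additional bonds is the second-order term. We do not know whether that term can be removed at polynomial cost, or whether the dependence of the bond dimension on $\log\kappa^{(k)}$ is necessary. Graphs that have no bridge but are not 3-connected, such as rings, fall between Corollary~\ref{c.att} and Proposition~\ref{p.bridge}, and their best attainable accuracy remains open.

\end{document}
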